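\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{assu}{Assumption}

\title{\LARGE\bf Nonlinear Controllers and Converse Bounds for Memory-Limited LQG Control with a Small Memory Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller whose memory has fewer dimensions than the state cannot run the Kalman filter directly. Tottori and Kobayashi modeled this situation as an LQG problem with a noisy and costly memory, and derived an affine control from their partially observable Riccati equation. That derivation establishes stationarity only. We study the optimal cost over nonlinear controls as the weight $\eps$ of the memory cost tends to zero. We assume a finite horizon, constant coefficients, a nondegenerate initial state, nondegenerate noise in the memory, and minimality of the unconstrained LQG controller. If the memory dimension $d_z$ is below the state dimension $d_x$, the excess cost of affine controls stays bounded away from zero, whereas the optimal excess cost vanishes. For $d_z=1$, its order is exactly $1/\log^2(1/\eps)$. For $d_z\ge2$, it decays at least polynomially, and for generic systems with $d_x\ge2d_z$ it equals $\eps^{\theta+o(1)}$ with an explicit exponent $\theta$.
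\end{abstract}

\section{INTRODUCTION}
Small devices and living cells must summarize their observations in a few noisy variables, and they pay for changing these variables. Memory-limited partially observable stochastic control (ML-POSC), introduced by Tottori and Kobayashi \cite{TK1}, describes such a controller by a finite-dimensional diffusion that is optimized together with the action.

For the Linear-Quadratic-Gaussian (LQG) problem with memory limitation, \cite[Theorem 7]{TK1} states that the optimal control is affine, with gains given by the partially observable Riccati equation. However, the proof only verifies a system of Hamilton-Jacobi-Bellman and Fokker-Planck (HJB-FP) equations. This system expresses Pontryagin's minimum principle \cite{TK2}, which is a necessary condition. The later analysis of phase transitions in a related model \cite{TK3} also works with linear controls, as does the classical theory of reduced-order compensators \cite{HB}. Two questions therefore remain: how much does the affine control lose, and what is the true price of a low-dimensional memory?

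In this work, we address both questions when the memory cost has a small weight $\eps$, under the nondegeneracy and minimality assumptions stated below. Let $\Delta(\eps)$ be the optimal cost minus the cost of an unlimited controller that receives the same signal. We show that affine controls bring the excess cost to zero if and only if $d_z\ge d_x$. For $d_z<d_x$, we construct nonlinear controls that do so. Hence the control of \cite{TK1} is then suboptimal for all small $\eps$, and its excess cost is larger than $\Delta(\eps)$ by an unbounded factor.

We then prove converse bounds that match the constructions:
\begin{align*}
\Delta(\eps)\asymp\frac1{\log^2(1/\eps)}\quad(1=d_z<d_x),\qquad
\Delta(\eps)=\eps^{\theta+o(1)}\quad(2\le d_z\le d_x/2,\ \text{generic systems}).
\end{align*}
The exponent $\theta$ is given in (\ref{eq:theta}). For $d_z<d_x<2d_z$, we obtain a polynomial upper bound but not the exact exponent.

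The closest precedents concern Witsenhausen's counterexample \cite{Wit}. There, quantization beats affine control by an unbounded factor \cite{MS}, and the region of affine optimality was recently identified \cite{LL}. For memoryless control of a scalar chain in discrete time, nonlinear controls are also superior \cite{LM}, and the best rate is known \cite{PW}. Other converse bounds constrain the communication rate \cite{KH} or the number of memory states \cite{KES}. These results do not cover ML-POSC, whose memory is a continuous path driven by the observation, with a cost on its drift.

Several of our tools are classical. Trading dimension for amplitude goes back to Shannon \cite{Sha}. We also use dithered quantization \cite{Sch}, permutation routing on product graphs \cite{ACG}, and the anisotropic scaling of Kolmogorov diffusions \cite{LP}. Our contribution is to realize a recursive code by a drift of nearly minimal energy, and to prove the converse bounds.

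The remaining sections are arranged as follows. Sec.~\ref{sec:review} recalls the problem and the control of \cite{TK1}. Sec.~\ref{sec:reform} converts the problem into one of tracking. Sec.~\ref{sec:main} states the theorems, Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:concl} lists open cases. The proofs are collected in the Appendix.

\section{REVIEW OF THE LQG PROBLEM WITH MEMORY LIMITATION}\label{sec:review}
\subsection{Problem formulation}
We consider the model of \cite[Sec.~VI-A]{TK1} with constant coefficients. On $[0,T]$, the state $x_t\in\mb R^{d_x}$, the observation $y_t\in\mb R^{d_y}$, and the memory $z_t\in\mb R^{d_z}$ satisfy
\begin{align*}
dx_t=(Ax_t+Bu_t)dt+\sigma d\omega_t,\qquad
dy_t=Hx_tdt+\gamma d\nu_t,\qquad
dz_t=v_tdt+\kappa dy_t+\eta d\xi_t.
\end{align*}
The standard Wiener processes $\omega,\nu,\xi$, the initial state $x_0\sim\mcal N(\mu_0,\Sigma_0)$, and the Gaussian initial memory $z_0$ are independent. The law of $z_0$ may be degenerate.

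The controls are $u_t=u(t,z_t)$ and $v_t=v(t,z_t)$. We admit all Borel functions with $\sup_{t,z}(|u|+|v|)/(1+|z|)<\infty$. They may be discontinuous, and no common bound is imposed on this supremum. The objective function is
\begin{align*}
J_\eps[u,v]:=\mb E\left[\int_0^T\left(x_t^\top Qx_t+u_t^\top Ru_t+\eps\,v_t^\top Mv_t\right)dt+x_T^\top Px_T\right],
\end{align*}
where $Q,P\succeq O$, $R,M\succ O$, and $\eps>0$.

\begin{assu}\label{as:1}
$\Sigma_0\succ O$ and $\Gamma:=\kappa\gamma\gamma^\top\kappa^\top+\eta\eta^\top\succ O$.
\end{assu}

After replacing $z$ by $\Gamma^{-1/2}z$, we may take $\Gamma=I$. We write $\bar H:=\kappa H$ and define the signal received by the memory through $dY_t:=\kappa dy_t+\eta d\xi_t$, $Y_0=0$. Then
\begin{align}
dz_t=v(t,z_t)dt+dY_t,\label{eq:mem}
\end{align}
and $Y_t-\int_0^t\bar Hx_sds$ is a standard Wiener process independent of $\omega$.

\subsection{Partially observable Riccati equation}
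Let $s=(x,z)$ be the extended state, with mean $\mu$ and coefficient matrices $\tilde A,\tilde B,\tilde Q,\tilde R$. The control of \cite[Theorem 7]{TK1} is
\begin{align}
(u,v)=-\tilde R^{-1}\tilde B^\top\big(\Pi K(s-\mu)+\tilde\Psi\mu\big).\label{eq:TK}
\end{align}
Here $K(s-\mu)$ is the linear regression of $s-\mu$ on $z$, and $\tilde\Psi$ solves the usual Riccati equation. With $W:=\Pi\tilde B\tilde R^{-1}\tilde B^\top\Pi$, the matrix $\Pi$ solves
\begin{align*}
-\dot\Pi=\tilde Q+\tilde A^\top\Pi+\Pi\tilde A-W+(I-K)^\top W(I-K).
\end{align*}
The only property of (\ref{eq:TK}) that we need is that it is affine in $z$.

\section{REFORMULATION AS A TRACKING PROBLEM}\label{sec:reform}
In this section, we introduce the controller without memory limitation and express the excess cost as the error made in imitating it.

\subsection{Reference controller}
Let $J^\circ$ be the optimal cost when $u_t$ may depend on the whole history of $Y$ and there is no memory cost. Define
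\begin{align*}
-\dot\Psi&=Q+A^\top\Psi+\Psi A-\Psi BR^{-1}B^\top\Psi,&\Psi(T)&=P,\\
\dot{\check\Sigma}&=\sigma\sigma^\top+A\check\Sigma+\check\Sigma A^\top-\check\Sigma\bar H^\top\bar H\check\Sigma,&\check\Sigma(0)&=\Sigma_0,\\
\dot\Phi&=(A-BR^{-1}B^\top\Psi-\check\Sigma\bar H^\top\bar H)\Phi,&\Phi(0)&=I,
\end{align*}
and put $F:=-R^{-1}B^\top\Psi\Phi$ and $G:=\Phi^{-1}\check\Sigma\bar H^\top$. By the separation theorem \cite{Ben}, $J^\circ$ is attained by $u_t=F(t)X_t$, where
\begin{align*}
X_t:=\mu_0+\int_0^tG(s)dY_s
\end{align*}
is the Kalman filter in a moving frame. We study the optimal excess cost
\begin{align*}
\Delta(\eps):=\inf_{u,v}J_\eps[u,v]-J^\circ.
\end{align*}
The same quantity with $u,v$ restricted to affine functions of $z$ is denoted by $\Delta_{\rm aff}(\eps)$.

The next assumption says that the reference controller is minimal, so that it uses all $d_x$ of its coordinates.
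\begin{assu}\label{as:2}
No vector $a\ne0$ satisfies $a^\top G\equiv0$ or $Fa\equiv0$ on $[0,T]$.
\end{assu}
Since $F$ and $G$ are analytic, the same then holds on every subinterval.

\subsection{Definition of the exponent}
Let $\mcal V_j(t)$ be the span of the columns of $G(t),\dot G(t),\dots,G^{(j)}(t)$. We set
\begin{align*}
\rho_j:=\max_t\dim\mcal V_j(t),\qquad n_j:=\rho_j-\rho_{j-1},\qquad\rho_{-1}:=0.
\end{align*}
Because $\check\Sigma\succ O$, the rank of $G(t)$ equals $n_0=\operatorname{rank}\kappa H$ for every $t$. If $n_j=0$, then $\mcal V_{j-1}(t)$ is constant on some interval, and Assumption \ref{as:2} forces it to be $\mb R^{d_x}$. Hence there is $j_*$ such that $n_0,\dots,n_{j_*}$ are positive and sum to $d_x$. We define
\begin{align}
d_*:=2d_z-n_0,\qquad\beta:=\sum_{j\ge1}n_j\left(1+\frac1{2j}\right),\qquad\theta:=\frac{d_*}{d_*+\beta}.\label{eq:theta}
\end{align}

\begin{prop}\label{prop:gen}
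Fix $T,\gamma,\eta$ and a full-rank $\kappa$ with $\Gamma\succ O$. For Lebesgue-almost every $(A,B,H,\sigma,Q,R,P,\Sigma_0)$, Assumption \ref{as:2} holds and $\rho_j=\min\{d_x,(j+1)\min(d_y,d_z)\}$ for all $j$.
\end{prop}
\begin{proof}See Appendix A.\end{proof}
We call such systems generic.

\subsection{Decomposition of the excess cost}
From now on, Assumptions \ref{as:1} and \ref{as:2} are in force. The letters $c,C$ denote positive constants that depend neither on $\eps$, nor on the control, nor on the accuracy parameter $\delta$ used below. We define the tracking error and the memory energy by
\begin{align*}
\mcal D:=\mb E\int_0^T|u_t-F(t)X_t|^2dt,\qquad\mcal E:=\mb E\int_0^T|v_t|^2dt.
\end{align*}
\begin{lemm}\label{lem:dec}
Every control satisfies $c(\mcal D+\eps\mcal E)\le J_\eps[u,v]-J^\circ\le C(\mcal D+\eps\mcal E)$.
\end{lemm}
\begin{proof}See Appendix B.\end{proof}

\section{OPTIMAL EXCESS COST}\label{sec:main}
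\subsection{Affine controls}
We first determine when affine controls can approach the reference cost.
\begin{theo}\label{th:aff}
Under Assumptions \ref{as:1} and \ref{as:2}, $\Delta_{\rm aff}(\eps)\to0$ as $\eps\to0$ if and only if $d_z\ge d_x$. If $d_z<d_x$, then $J_\eps[u,v]\ge J^\circ+c$ for all $\eps>0$, all affine $v$, and all $u$.
\end{theo}
\begin{proof}See Appendix D.\end{proof}

\subsection{One-dimensional memory}
With a nonlinear drift, a single memory coordinate suffices for a state of any dimension, although the convergence is slow.
\begin{theo}\label{th:one}
Under Assumptions \ref{as:1} and \ref{as:2}, let $1=d_z<d_x$. For all sufficiently small $\eps$,
\begin{align*}
\frac{c}{\log^2(1/\eps)}\le\Delta(\eps)\le\frac{C}{\log^2(1/\eps)}.
\end{align*}
\end{theo}
\begin{proof}See Appendix E.\end{proof}

The rate can be interpreted as follows. Two scalar memories cannot exchange their order without meeting. If they track the filter with accuracy $\delta$, they rarely meet once their inputs have been independent for a time of order $\delta$. The memory thus accumulates order $1/\delta$ bits, which requires energy $e^{c/\delta}$.

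\subsection{Multi-dimensional memory}
A second coordinate allows stored values to pass each other, and the rate becomes polynomial.
\begin{theo}\label{th:multi}
Under Assumptions \ref{as:1} and \ref{as:2}, let $2\le d_z<d_x$. The following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $d_x\ge2d_z$, then $\Delta(\eps)\ge\eps^{\theta+o(1)}$.
\item[(ii)] $\Delta(\eps)\le\eps^{\min\{\theta,2/5\}}\log^C(1/\eps)$. If $d_x\ge2d_z$ and $n_0<d_z$, then $\Delta(\eps)\le\eps^{\theta}\log^C(1/\eps)$.
\end{enumerate}
In particular,
\begin{align}
\Delta(\eps)=\eps^{\theta+o(1)}\label{eq:sharp}
\end{align}
whenever $d_x\ge2d_z$ and either $n_0<d_z$ or $\theta\le2/5$.
\end{theo}
\begin{proof}See Appendix F for (i) and Appendix G for (ii).\end{proof}

If $n_0=d_z$, the condition $\theta\le2/5$ reads $\beta\ge3d_z/2$. It holds if $n_1=d_z$, and also if $d_x\ge5d_z/2$. Therefore (\ref{eq:sharp}) covers all generic systems with $d_x\ge2d_z$, and all systems satisfying our assumptions with $d_x\ge5d_z/2$.

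The exponent can be interpreted as a balance of volumes. A coordinate of the filter that is $j$ integrations away from the noise must be updated at intervals $\delta^{1/j}$. Rounding errors accumulate, so it needs the resolution $\delta^{1+1/(2j)}$. This gives $\delta^{-\beta}$ cells. A drift of size $V$ reaches a volume $V^{d_z}$. It can also confine to width $1/V$ the $d_z-n_0$ memory coordinates that carry no signal. Solving $V^{d_*}=\delta^{-\beta}$ and $\eps V^2=\delta^2$ gives $\delta^2=\eps^\theta$.

\subsection{Comparison with the partially observable Riccati equation}
For $d_z<d_x$, the three theorems imply $\Delta_{\rm aff}(\eps)/\Delta(\eps)\to\infty$. Thus, for small $\eps$, no control of the form (\ref{eq:TK}) is optimal, even though it solves the HJB-FP system. By Theorem \ref{th:aff}, a nonlinear state control alone cannot close the gap. The nonlinearity must enter the memory dynamics.

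\section{EXAMPLES}\label{sec:ex}
\subsection{Double integrator with a scalar memory}
Let $d_x=2$, $d_y=d_z=1$, $A=e_1e_2^\top$, $B=e_2$, $H=e_1^\top$, $\sigma=Q=P=\Sigma_0=I$, $\gamma=\kappa=R=M=1$, and $\eta=0$. Differentiation gives
\begin{align*}
G(0)&=e_1,&\dot G(0)&=e_1+(1+\Psi_{12}(0))e_2,\\
F(T)&=-e_2^\top\Phi(T),&\dot F(T)&=\big(e_2+(1+\check\Sigma_{12}(T))e_1\big)^\top\Phi(T).
\end{align*}
The equations $-\dot\Psi_{12}=\Psi_{11}-\Psi_{22}\Psi_{12}$ and $\dot{\check\Sigma}_{12}=\check\Sigma_{22}-\check\Sigma_{11}\check\Sigma_{12}$ show that $\Psi_{12},\check\Sigma_{12}\ge0$. Hence Assumption \ref{as:2} holds for every $T$, and $\Delta(\eps)\asymp\log^{-2}(1/\eps)$ while $\Delta_{\rm aff}(\eps)\ge c$.

\subsection{Larger memories}
For a scalar observation, Assumption \ref{as:2} gives $n_0=\dots=n_{d_x-1}=1$. If $2\le d_z\le d_x/2$, then (\ref{eq:sharp}) holds with
\begin{align*}
\theta=\frac{2d_z-1}{2d_z+d_x-2+\frac12\sum_{j=1}^{d_x-1}j^{-1}}.
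\end{align*}
For generic systems with $d_y=d_z=2$, the exponent is $2/5$ if $d_x=4$ and $4/15$ if $d_x=6$.

\section{CONCLUSION}\label{sec:concl}
We have studied the LQG problem of ML-POSC over nonlinear controls, for nondegenerate minimal systems with a small memory cost. When the memory has fewer dimensions than the state, the affine control loses a fixed amount that nonlinear memory dynamics recover. We identified the order of the remaining loss for a scalar memory, and its exponent for generic systems with $2\le d_z\le d_x/2$.

The exponent remains open for $d_z<d_x<2d_z$, and for the nongeneric systems with $d_x\ge2d_z$, $n_0=d_z$, and $\theta>2/5$. Our results are asymptotic, and they do not identify a minimizer at a given $\eps$. The constructions also use time-dependent controls on a fixed horizon, so the stationary problem needs a separate study.

\section*{APPENDIX}
\subsection{Proof of Proposition \ref{prop:gen}}
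The stated value of $\rho_j$ is always an upper bound. The minors of $[G,\dots,G^{(j)}](0)$ and of $[F^\top,\dots,(F^{(d_x-1)})^\top](0)$ are analytic on the connected parameter set where $Q,R,P,\Sigma_0\succ O$, and continuous up to $Q=O$. It therefore suffices to attain each required rank at one parameter value.

For $B=O$ and $\sigma=O$, differentiating $\Phi^{-1}\check\Sigma$ gives $G=\Sigma_0e^{A^\top t}\bar H^\top$. The ranks are attained when $\bar H^\top$ has range $\operatorname{span}(e_1,\dots,e_k)$, $k=\min(d_x,d_y,d_z)$, and $A^\top$ shifts the basis by $k$ places. For $H=O$ and $Q=O$, differentiating $\Psi\Phi$ gives $F=-R^{-1}B^\top e^{-A^\top t}\Psi(0)$ with $\Psi(0)\succ O$. Any controllable pair $(A,B)$ then gives full rank.

\subsection{Proof of Lemma \ref{lem:dec}}
Let $\mcal F_t$ be the completed filtration of $z_0$ and $Y$. Equation (\ref{eq:mem}) with a Wiener process $Y$ has a pathwise unique strong solution for bounded Borel $v$ \cite{Ver}, and by localization for $v$ of linear growth. This solution is strong Markov. Girsanov's theorem then gives the closed loop, in which $z$ is $\mcal F_t$-adapted. The conditional mean $\hat x_t:=\mb E[x_t|\mcal F_t]$ obeys the Kalman filter \cite{Ben}:
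\begin{align}
d\hat x_t=(A\hat x_t+Bu_t)dt+\check\Sigma\bar H^\top(dY_t-\bar H\hat x_tdt).\label{eq:kal}
\end{align}
Put $\tilde u:=u+R^{-1}B^\top\Psi\hat x$. Completing the square gives
\begin{align*}
J_\eps-J^\circ=\mb E\int_0^T(\tilde u^\top R\tilde u+\eps v^\top Mv)dt.
\end{align*}
Variation of constants in (\ref{eq:kal}) gives
\begin{align}
\hat x_t-\Phi X_t=\Phi(t)\int_0^t\Phi^{-1}B\tilde u\,ds,\qquad u_t-FX_t=\tilde u_t+F(t)\int_0^t\Phi^{-1}B\tilde u\,ds.\label{eq:volt}
\end{align}
The identity plus a Volterra operator with bounded kernel is an isomorphism of $L^2[0,T]$. This proves the lemma.

\subsection{Auxiliary lemmas}
Let $\mb P$ be the closed-loop law. Let $\mb P_0$ be the law under which $Y$ is a standard Wiener process independent of $z_0$. On $\mcal F_t$, the density $d\mb P/d\mb P_0$ is the stochastic exponential of $\int(\bar H\hat x)^\top dY$.

We use the following estimate of Bene\v s \cite{Benes}. If a progressive process satisfies
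\begin{align}
|b_t|\le C\Big(1+|z_0|+\sup_{s\le t}|Y_s|\Big),\label{eq:benes}
\end{align}
then the stochastic exponential of $\int b^\top dY$ is a $\mb P_0$-martingale, and it is bounded in $L^r$ for some $r>1$, uniformly over such $b$. Indeed, its $r$th moment is the expectation of $\exp(\frac{r^2-r}2\int|b|^2dt)$ when $Y$ has drift $rb$, and Gronwall's inequality gives $\sup|b|$ a Gaussian tail under that law.

We write $\mathrm{pr}_r$ for the projection onto the centered ball of radius $r$. The first lemma reduces the upper bounds to decoding $X$ under $\mb P_0$.

\begin{lemm}\label{lem:up}
There is a constant $p\ge2$ with the following property. Let $v$ be a memory control, let $g(t,z)$ be bounded and Borel, and put
\begin{align*}
\mathsf d:=\min\Big\{1,\Big(\int_0^T|g(t,z_t)-X_t|^2dt\Big)^{1/2}\Big\}.
\end{align*}
If $\mb E_0\mathsf d^p\le\delta^p\le1$, then some bounded $u$ achieves $\mcal D\le C\delta^2$.
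\end{lemm}
\begin{proof}
Take $u=F\,\mathrm{pr}_{1/\delta}(g)$. Let $\varsigma$ be the first time at which $\int_0^t|g-X|^2ds=1$, or $T$ if there is none. Integration by parts gives $|X_t|\le C(1+\sup_{s\le t}|Y_s|)$. For $t\le\varsigma$, the same bound holds for $\int_0^t|u|ds$, and by (\ref{eq:kal}) for $|\hat x_t|$. The density on $\mcal F_\varsigma$ is therefore bounded in some $L^r$, $r>1$.

Set $p=8r/(r-1)$. Since $\mathsf d$ is $\mcal F_\varsigma$-measurable, H\"older's inequality gives $\mb E\mathsf d^8\le C\delta^8$. On $\{\mathsf d<1\}$ we have $\varsigma=T$ and $|\mathrm{pr}_{1/\delta}(g)-X|\le|g-X|+\delta|X|^2$. By H\"older's inequality again, this event contributes at most $C\delta^2$ to $\mcal D$.

Finally, $\mb P(\mathsf d=1)\le C\delta^8$. The bound $|u|\le C/\delta$ and the state equation give $\mb E(\int|u-FX|^2dt)^2\le C\delta^{-4}$. By the Cauchy-Schwarz inequality, $\{\mathsf d=1\}$ also contributes at most $C\delta^2$.
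\end{proof}

For the lower bounds, put $S:=T/2$ and
\begin{align*}
\mathsf e:=\Big(\int_S^TF^\top Fds\Big)^{-1}\int_S^TF^\top(u_s-FX_s)ds.
\end{align*}
For $t\le S$, the vector $\mathsf e+X_t$ is given by the same formula with $X_s-X_t$ in place of $X_s$. Hence it depends only on $z_t$ and the increments of $Y$ after $t$. The next lemma shows that the memory, together with a small martingale, determines $X_t$.

\begin{lemm}\label{lem:low}
For $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following hold whenever $\delta\le c_\alpha$, $\mcal D\le c_\alpha\delta^2$, and $\mcal E\le c_\alpha V^2$.
\begin{enumerate}
\item[(a)] $\mb P_0\big(|\mathsf e|<\delta,\ \int_0^T|v_t|^2dt\le V^2\big)\ge1-\alpha$.
\item[(b)] There are a Borel function $\psi(t,z,a)$, continuous in $a$, and open sets $\mcal C(t,z)\subset\mb R^{d_x}$ with Borel graph, such that
\begin{align}
|a-a'|\le2|\psi(t,z,a)-\psi(t,z,a')|\qquad\text{for }a,a'\in\mcal C(t,z).\label{eq:inv}
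\end{align}
The process $N_t:=\psi(t,z_t,X_t)$, $t\le S$, is a continuous $\mb P_0$-martingale with $|N_t|\le3\delta$. With $\mb P_0$-probability at least $1-2\alpha$, we have $X_t\in\mcal C(t,z_t)$ for all $t\le S$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Let $\mb P^\circ$ be the law of $(z_0,Y)$ when $Y$ has drift $\bar H\Phi X$. It is equivalent to $\mb P_0$ and does not depend on the control. Choose $\alpha'$ so that events of $\mb P^\circ$-probability at most $2\alpha'$ have $\mb P_0$-probability at most $\alpha$. By (\ref{eq:volt}), the relative entropy of $\mb P$ with respect to $\mb P^\circ$ on $\mcal F_T$ is
\begin{align*}
\tfrac12\mb E\int_0^T|\bar H(\hat x-\Phi X)|^2dt\le C\mcal D.
\end{align*}
Also $\mb E|\mathsf e|^2\le C\mcal D$. For small $c_\alpha$, Markov's inequality bounds the $\mb P$-probability of the complementary event by $\alpha'$. Pinsker's inequality then bounds its $\mb P^\circ$-probability by $2\alpha'$.

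(b) Let $\lambda_{t,z}$ be the law of $\mathsf e+X_t$ when (\ref{eq:mem}) starts from $z$ at time $t$ and $Y$ is a Wiener process. Define
\begin{align*}
\psi(t,z,a):=\int\mathrm{pr}_{3\delta}(b-a)\lambda_{t,z}(db),\qquad
\mcal C(t,z):=\big\{a:\lambda_{t,z}(\{b:|b-a|<\delta\})>\tfrac12\big\}.
\end{align*}
If $a,a'\in\mcal C(t,z)$, then $|a-a'|<2\delta$. The quantity
\begin{align*}
\big\langle\mathrm{pr}_{3\delta}(b-a')-\mathrm{pr}_{3\delta}(b-a),\,a-a'\big\rangle
\end{align*}
is nonnegative because projections onto convex sets are monotone. It equals $|a-a'|^2$ when $|b-a|<\delta$. Integrating in $b$ proves (\ref{eq:inv}).

By the strong Markov property, $N_t$ and $\lambda_{t,z_t}(\{b:|b-X_t|\ge\delta\})$ agree at all stopping times with the continuous martingales $\mb E_0[\mathrm{pr}_{3\delta}(\mathsf e)|\mcal F_t]$ and $\mb P_0(|\mathsf e|\ge\delta|\mcal F_t)$. Being optional, they are indistinguishable from them. Doob's inequality for the second martingale gives the last claim.
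\end{proof}

Let $\pi_j(t)$ be the orthogonal projection onto $\mcal V_j(t)\ominus\mcal V_{j-1}(t)$, and put $D_{t,\tau}:=\sum_{j\le j_*}\tau^{-j-1/2}\pi_j(t)$.

\begin{lemm}\label{lem:gauss}
There are $\tau_0\in(0,1)$ and a compact interval $\mcal I\subset[\tau_0,S]$ with $0<|\mcal I|\le\tau_0$ on which each $\pi_j$ is smooth of rank $n_j$. For $t\in\mcal I$ and $\tau\le\tau_0$, under $\mb P_0$,
\begin{align*}
\operatorname{Cov}\big(D_{t,\tau}(X_t-X_{t-\tau})\big)\preceq CI,\qquad
\operatorname{Cov}\big(D_{t,\tau}(X_{t-\tau/2}-X_{t-\tau})\big)\succeq cI.
\end{align*}
\end{lemm}
\begin{proof}
By analyticity, all the maxima $\rho_j$ are attained throughout some compact interval in $(0,S)$. On it, since $\pi_jG^{(i)}=0$ for $i<j$,
\begin{align*}
\sqrt\tau D_{t,\tau}G(t-\tau r)=\sum_j\frac{(-r)^j}{j!}\pi_j(t)G^{(j)}(t)+O(\tau),\qquad0\le r\le1.
\end{align*}
The two covariances are the Gram matrices of this function over $[0,1]$ and $[1/2,1]$. The matrix $\pi_jG^{(j)}$ maps onto the range of $\pi_j$. Hence multiplying the sum on the left by any $a^\top\ne0$ gives a nonzero polynomial in $r$. Compactness yields both bounds for small $\tau_0$. We then shrink the interval.
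\end{proof}

\subsection{Proof of Theorem \ref{th:aff}}
Let $d_z<d_x$ and let $v$ be affine. Under $\mb P_0$, the pair $(X_S,z_S)$ is Gaussian, and there is a unit vector $a$ with $\operatorname{Cov}(a^\top X_S,z_S)=0$. Then $a^\top X_S$ is independent of $\mathsf e+X_S$. Its variance is at least the least eigenvalue of $\int_0^SGG^\top dt\succ O$. Thus $\mb P_0(|\mathsf e|<\delta)\le C\delta$. Lemma \ref{lem:low}(a), with $\alpha=1/2$, a small fixed $\delta$, and $V$ large, forces $\mcal D\ge c$. Lemma \ref{lem:dec} gives the claim.

Let $d_z\ge d_x$. Rotate the memory so that $G=[\bar G,O]$, where $\bar G$ has $n_0$ columns. Choose a smooth $\bar G^\perp$ such that $[\bar G,\bar G^\perp]$ is square and invertible. For large $\lambda$, put $U:=[\bar G,\bar G^\perp/\lambda]$, and let $\bar z$ consist of the first $d_x$ memory coordinates.

On $[0,1/\lambda]$ we use $v=-\lambda^2z$ and $u=0$. Afterwards we give $\bar z$ the drift $-U^{-1}\dot U\bar z$, give the other coordinates no drift, and use $u=F(\mu_0+U\bar z)$. As $\lambda\to\infty$, all $\mb P_0$-moments of $z_{1/\lambda}$ vanish. After time $1/\lambda$, the increments of $U\bar z-X$ are Wiener integrals with integrand $O(1/\lambda)$. Hence all $\mb P_0$-moments of $\int|u-FX|^2dt$ vanish in the limit. Since $\bar H\hat x$ satisfies (\ref{eq:benes}) uniformly in $\lambda$, we get $\mcal D\to0$. For each $\lambda$ we have $\mcal E<\infty$, so Lemma \ref{lem:dec} gives $\Delta_{\rm aff}(\eps)\to0$.

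\subsection{Proof of Theorem \ref{th:one}}
\emph{Upper bound.} The memory will hold $Y_t$ plus an offset that encodes a coarse history of $Y$. We work under $\mb P_0$. For a large integer $L$, put $h=T/L$, $t_i=ih$, and $h'=e^{-L}$.

Let $U_i$ be independent and uniform on $[0,1]$. For $1\le i<L$, let $q_i$ be the integer $q$ whose cell $\sqrt h\,(q+U_i+[-\frac12,\frac12))$ contains $Y_{t_i}$. Let $\bar Y_t$ be the center of that cell for $t\in[t_i,t_{i+1})$. Put $q_0=0$, and $\bar Y=0$ on $[0,t_1)$. The errors $Y_{t_i}-\bar Y_{t_i}$ are centered, mutually independent, independent of $Y$, and bounded by $\sqrt h$. Thus $\int_0^t\dot G(Y-\bar Y)ds$ is a sum of at most $2L$ independent centered terms, each of $L^p$ norm $O(h^{3/2})$. Since $X_t=\mu_0+GY_t-\int_0^t\dot GYds$,
\begin{align}
\Big\|\mu_0+G(t)Y_t-\int_0^t\dot G\bar Yds-X_t\Big\|_{L^p}\le Ch.\label{eq:tree}
\end{align}

Call a word $w=(q_1,\dots,q_i)$ allowed if $\sum_{l\le i}|q_l-q_{l-1}|\le4L$. There are at most $2^{6L}$ allowed words of each length. Give $w$ the offset $o(w)$ equal to $10L$ times its lexicographic rank among them. The empty word has offset $0$.

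On $[0,h']$ we use $v=-(L/h')z1_{\{|z|\le2L\}}$. On $[t_i,t_i+h']$, $i\ge1$, consider each allowed word $wq$ of length $i$ whose last cell lies in $[-2L,2L]$. Move a copy of that cell at constant speed from the offset $o(w)$ to the offset $o(wq)$, and let $v$ equal this speed on it. These intervals are disjoint and lexicographically ordered at both ends of the motion, so they remain disjoint during it. Everywhere else, $v=0$. Then $|v|\le e^{CL}$.

Outside an event of probability $e^{-cL}$, the following conditions hold:
\begin{itemize}
\item $|z_0|\le L$, $\sup|Y|\le L$, and the realized word is allowed;
\item $Y$ oscillates by at most $h'^{1/3}$ on each $[t_i,t_i+h']$;
\item each $Y_{t_i}$, $i\ge1$, is farther than $5h'^{1/3}$ from the ends of its cell.
\end{itemize}
Then $\zeta:=z_{h'}-Y_{h'}$ satisfies $|\zeta|\le4h'^{1/3}$. By induction, for $t\ge h'$, the memory equals $Y_t+\zeta$ plus the current offset. Hence $(t,z_t)$ determines the word and $Y_t+\zeta$.

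Let $g$ be the approximation in (\ref{eq:tree}) with $G(t)(Y_t+\zeta)$ in place of $G(t)Y_t$, and set $g=0$ where it is not defined. Then $\mb E_0\mathsf d^p\le(Ch)^p$ on average over the $U_i$, and so for some fixed values of them. Lemmas \ref{lem:dec} and \ref{lem:up} give $\Delta(\eps)\le C(L^{-2}+\eps e^{CL})$. We take $L$ to be a small multiple of $\log(1/\eps)$.

\emph{Lower bound.} Suppose that the hypotheses of Lemma \ref{lem:low} hold with $\alpha=1/40$, $\delta$ small, and $V\ge1/\delta$. We prove
\begin{align}
\log V\ge c_0/\delta\label{eq:logV}
\end{align}
for a constant $c_0>0$. This suffices, because (\ref{eq:logV}) fails for $V=1/\eps$ and $\delta=c_0/(2\log V)$. Every control then has $\mcal D>c_\alpha\delta^2$ or $\mcal E>c_\alpha V^2$, and Lemma \ref{lem:dec} applies.

Let $\tau=K\delta$, where the constant $K$ is chosen below. Put $L=\lfloor|\mcal I|/(3\tau)\rfloor$ and $s_k=\min\mcal I+k\tau$. Draw $k$ uniformly from $\{0,\dots,L-1\}$. Under $\mb P_0$, let a primed copy of the system share $z_0$ and the path of $Y$ up to $s_k$, and use independent increments afterwards.

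\emph{Step 1: the filters separate.} Put $\tilde X=X-X'$. We claim that, for $h>0$ and $r\le1$,
\begin{align}
\mb P_0\big(|\tilde X_t|\le rh^{3/2}\text{ for some }t\in\mcal I\cap[s_k+h,s_k+2h]\big)\le Cr^{1/9}.\label{eq:polar}
\end{align}
Here $n_0=n_1=1$. Let $f_0(t),f_1(t)$ be smooth unit vectors spanning the ranges of $\pi_0(t),\pi_1(t)$, and put
\begin{align*}
a_t=h^{-1/2}f_0^\top\tilde X_t,\qquad b_t=h^{-3/2}f_1^\top\tilde X_t.
\end{align*}
By Lemma \ref{lem:gauss}, $(a_t,b_t)$ has density at most $C$ for the times in (\ref{eq:polar}). Let $\Xi$ be one plus $h^{-1/6}$ times the $1/3$-H\"older seminorm of $\tilde X$ on $\mcal I\cap[s_k,s_k+2h]$. Brownian scaling gives $\mb E_0\Xi\le C$.

Since $f_1^\top G=0$, we have $d(f_1^\top\tilde X)=\dot f_1^\top\tilde Xdt$. Thus, within a time $rh$, $a$ changes by at most $Cr^{1/3}\Xi$ and $b$ by at most $Cr\Xi$. If $\Xi\le r^{-1/9}$, the event in (\ref{eq:polar}) forces $|a|\le Cr^{2/9}$ and $|b|\le Cr^{8/9}$ at one of $O(1/r)$ grid times. A union bound and Markov's inequality prove (\ref{eq:polar}).

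Sum (\ref{eq:polar}) over $h=2^i\tau$, $i\ge0$, with $r=2c_12^{-i/2}$ and $c_1$ small. With probability at least $1-\alpha$,
\begin{align}
|X_t-X_t'|>c_1\sqrt\tau\,(t-s_k)\qquad\text{for all }t\in\mcal I,\ t\ge s_{k+1}.\label{eq:sep}
\end{align}

\emph{Step 2: the memories do not meet.} For $h=2^i\tau$, orthogonality of martingale increments gives
\begin{align*}
\frac1L\sum_k\mb E_0|N_{(s_k+2h)\wedge S}-N_{s_k}|^2\le\frac{2h}{\tau L}\,9\delta^2\le Ch\delta^2.
\end{align*}
Apply Doob's inequality with threshold $C_1\delta h/\sqrt\tau$ to both copies, and sum over $i$. For large $C_1$, with probability at least $1-\alpha$, we get $|N_t-N_t'|\le2C_1\delta(t-s_k)/\sqrt\tau$ for all times in (\ref{eq:sep}).

Neither $c_1$ nor $C_1$ depends on $K$, so we may take $K=4C_1/c_1$. Then $z_t=z_t'$ and $X_t,X_t'\in\mcal C(t,z_t)$ would make (\ref{eq:inv}) contradict (\ref{eq:sep}). Hence, with probability at least $1-6\alpha$, the difference $z-z'$ keeps one strict sign from $s_{k+1}$ to the end of $\mcal I$.

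\emph{Step 3: the sign survives quantization.} By averaging, there is $t_*$ in the last third of $\mcal I$ with
\begin{align*}
\mb E_0\Big[\int_{t_*-V^{-4}}^{t_*}|v|^2dt\,;\ \int_0^T|v|^2dt\le V^2\Big]\le CV^{-2}.
\end{align*}
Outside an event of probability $2\alpha+o(1)$, both copies therefore satisfy $\int_{t_*-V^{-4}}^{t_*}|v|dt\le V^{-5/2}$ and $|z_{t_*}|\le V^2$. The increment of $Y-Y'$ on this window is independent of the past and has standard deviation $\sqrt2V^{-2}$. Outside a further event of probability $O(V^{-1/2})$, it follows that $|z_{t_*}-z'_{t_*}|>V^{-5/2}$.

Let $Z$ be $\lfloor V^{5/2}z_{t_*}\rfloor$ clipped to $[-V^5,V^5]$. For small $\delta$, we have shown
\begin{align}
\mb P_0\big((Z-Z')(z_{s_{k+1}}-z'_{s_{k+1}})>0\big)\ge1-8\alpha-o(1)\ge3/4.\label{eq:sign}
\end{align}

\emph{Step 4: information accumulates.} Let $\mathsf I_k$ be the conditional mutual information of $Z$ and $z_{s_{k+1}}$ given $\mcal F_{s_k}$. Given $\mcal F_{s_k}$, the two copies are independent and identically distributed. Hence the information between $(Z,Z')$ and $(z_{s_{k+1}},z'_{s_{k+1}})$ is $2\mathsf I_k$. If these pairs were conditionally independent, symmetry would bound the probability in (\ref{eq:sign}) by $1/2$. Pinsker's and Jensen's inequalities therefore give $L^{-1}\sum_k\mathsf I_k\ge1/16$.

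On the other hand, with $\mathsf H$ denoting entropy,
\begin{align*}
\sum_k\mathsf I_k\le\sum_k\big(\mathsf H(Z|\mcal F_{s_k})-\mathsf H(Z|\mcal F_{s_{k+1}})\big)\le\mathsf H(Z)\le C\log V.
\end{align*}
Since $L\ge c/\delta$, this proves (\ref{eq:logV}).

\subsection{Proof of Theorem \ref{th:multi}(i)}
Since $d_x\ge2d_z$, we have $\beta>d_x-n_0\ge d_*$. Fix $1\le w<\beta/d_*$ and put $V=\delta^{-w}$. We show that the hypotheses of Lemma \ref{lem:low} with $\alpha=1/10$ cannot hold for small $\delta$. Taking $\delta^2=\eps^{1/(1+w)}$, so that $\eps V^2=\delta^2$, Lemma \ref{lem:dec} then gives $\Delta(\eps)\ge c\eps^{1/(1+w)}$. Letting $w\uparrow\beta/d_*$ proves (i).

Suppose that they hold. Fix a large integer $q\ge w$, and put $b=V^{2/q}$ and $\tau_l=\tau_0b^{-l}$ for $0\le l\le q$. Constants may now depend on $q$.

\emph{Step 1: a typical event.} We have $\int_{\mcal I}\mb E_0|N_t-N_{t-\tau_l}|^2dt\le9\delta^2\tau_l$ and $V^2\tau_q=\tau_0$. By averaging, there is $t\in\mcal I$ such that, with $t_l=t-\tau_l$,
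\begin{align*}
\mb E_0|N_t-N_{t_l}|^2\le C\delta^2\tau_l\quad(0\le l\le q),\qquad
\mb E_0\Big[\int_{t_q}^t|v|^2ds\,;\ \int_0^T|v|^2ds\le V^2\Big]\le C.
\end{align*}
For a constant $K$ and a deterministic $z$, let $\mcal A_l(z)$ be the event that some $a\in\mcal C(t,z)$ satisfies
\begin{align}
|\psi(t,z,a)-N_{t_i}|<K\delta\sqrt{\tau_i},\qquad|D_{t,\tau_i}(a-X_{t_i})|<K\qquad(0\le i\le l).\label{eq:wit}
\end{align}
These conditions are open in $a$, so rational $a$ suffice. Thus $\mcal A_l(z)$ belongs to $\mcal F_{t_l}$ and is jointly measurable in $z$.

We use $a=X_t$ in (\ref{eq:wit}), together with Lemmas \ref{lem:low} and \ref{lem:gauss} and Chebyshev's inequality. For large $K$, with probability at least $1/2$,
\begin{align}
\mcal A_q(z_t)\text{ occurs},\qquad|z_t|\le KV,\qquad
\mcal G:=\exp\Big(-\int_{t_q}^tv^\top dY-\frac12\int_{t_q}^t|v|^2ds\Big)\ge e^{-K}.\label{eq:typ}
\end{align}
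For the last condition, the stochastic integral is stopped when its quadratic variation reaches a large constant.

\emph{Step 2: each $\mcal A_q(z)$ is rare.} On $\mcal A_l(z)$, let $a_l$ be the first rational solution of (\ref{eq:wit}) in a fixed enumeration. It is $\mcal F_{t_l}$-measurable. By (\ref{eq:inv}), every other solution is within $4K\delta\sqrt{\tau_l}$ of it. Hence $\mcal A_{l+1}(z)$ requires
\begin{align*}
\tau_l^{-j-1/2}|\pi_j(t)(X_{t_{l+1}}-a_l)|\le Kb^{-j-1/2}+4K\delta\tau_l^{-j}\qquad\text{for all }j.
\end{align*}
Since $b\ge2$ for small $\delta$, Lemma \ref{lem:gauss} gives, on $\mcal A_l(z)$,
\begin{align*}
\mb P_0(\mcal A_{l+1}(z)|\mcal F_{t_l})\le C\prod_j\min\{1,\ b^{-j-1/2}+\delta b^{lj}\}^{n_j}.
\end{align*}
We multiply these bounds over $0\le l<q$.

For $j=0$, every minimum is at most $2b^{-1/2}$, because $q\ge w$. Their product is $O(1/V)$. For $j\ge1$, the minimum is at most $2b^{-j-1/2}$ whenever $b^{l+2}\le\delta^{-1/j}$. The number $L_j$ of such $l\ge0$ satisfies $L_j\le q$ and $b^{-L_j}\le b^2\delta^{1/j}$. The product is thus $O(b^{2j+1}\delta^{1+1/(2j)})$. With $k_0=\sum_jn_j(2j+1)$, we obtain
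\begin{align*}
\mb P_0(\mcal A_q(z))\le CV^{-n_0}\delta^\beta b^{k_0}\qquad\text{for every }z.
\end{align*}

\emph{Step 3: the volume bound.} Under $\mcal G\,d\mb P_0$, the increment $z_t-z_{t_q}$ has law $\mcal N(0,\tau_qI)$ and is independent of $\mcal F_{t_q}$. Therefore (\ref{eq:typ}) implies
\begin{align*}
\frac12\le e^K(2\pi\tau_q)^{-d_z/2}\int_{|z|\le KV}\mb P_0(\mcal A_q(z))dz\le CV^{d_*}\delta^\beta b^{k_0}=C\delta^{\beta-w(d_*+2k_0/q)}.
\end{align*}
The exponent is positive for large $q$, which is a contradiction as $\delta\to0$.

\subsection{Proof of Theorem \ref{th:multi}(ii)}
Write $m=d_z$ and $k=n_0$. Rotate the memory so that $G=[\bar G,O]$, where $\bar G$ has $k$ columns. We call the first $k$ memory coordinates active and the others idle, and denote the active part of $Y$ by $Y^{\rm a}$.

Assume first that $d_x\ge2m$. Let $\delta$ be small with $T/\delta$ an integer. Put $\Lambda=\log(1/\delta)$, and let $\lesssim$ hide fixed powers of $\Lambda$. Set
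\begin{align*}
V=\delta^{-w},\qquad w=\begin{cases}\beta/d_*&(k<m),\\ \max\{\beta/d_*,3/2\}&(k=m).\end{cases}
\end{align*}
Then $w>1$. We construct bounded $v$ and $g$ with
\begin{align}
\int_0^T\sup_z|v(t,z)|^2dt\lesssim V^2,\qquad\mb E_0\mathsf d^p\lesssim\delta^p.\label{eq:goal}
\end{align}
Lemmas \ref{lem:dec} and \ref{lem:up}, with $\delta^2\asymp\eps^{1/(1+w)}$, then give the claim. The construction uses independent random lattice shifts and signs, which are fixed at the end. Every other choice follows a fixed rule and depends only on the shifts and signs already drawn.

\emph{Step 1: a filter with discrete labels.} Put $t_i=i\delta$. Choose $\delta=h_1\le\dots\le h_{j_*}$, each dividing the next, with $h_j\asymp\delta^{1/j}$. The intervals $[lh_j,(l+1)h_j)$ are said to have level $j$.

We define piecewise constant subspaces $E_0\subset\dots\subset E_{j_*}=\mb R^{d_x}$ by downward induction. On a level-$j$ interval starting at $s$, let $E_{j-1}$ be a $\rho_{j-1}$-dimensional subspace of $E_j$ that contains the projection of $\mcal V_{j-1}(s)$ onto $E_j$. By Taylor's formula and $h_j^j\le C\delta$, the columns of $\bar G(t)$ are within $C\delta$ of every current $E_j$. Let $G_i$ be the projection of $\bar G(t_i)$ onto $E_0$. It maps $\mb R^k$ onto $E_0$ with bounded inverse, and $|G_i-\bar G|\le C\delta$ on $[t_i,t_{i+1}]$.

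In $E_0$, take a cubic lattice of mesh $\sqrt\delta$. In $E_j\ominus E_{j-1}$, take a cubic lattice of mesh $\delta\sqrt{h_j}$, with a fresh uniform shift on each level-$j$ interval. Let $\mcal L_i$ be the sum of these lattices on $[t_i,t_{i+1})$. Its cells have volume of order $\delta^{k/2+\beta}$. The initial shifts are chosen so that $\mu_0\in\mcal L_0$.

The filter holds a label $a\in\mcal L_i$ and a remainder $\zeta\in\mb R^k$, and it estimates $X_t$ by $a+G_i\zeta$. Between updates, $d\zeta=dY^{\rm a}$. At $t_i$, $i\ge1$, it performs the following update:
\begin{itemize}
\item round $\zeta$ to the nearest point $\bar\zeta$ of a freshly shifted lattice of mesh $\sqrt\delta$;
\item round $a+G_{i-1}\bar\zeta$ to the nearest $a^+\in\mcal L_i$, and write the $E_0$-component of $a+G_{i-1}\bar\zeta-a^+$ as $G_i\zeta^{\rm c}$;
\item replace $(a,\zeta)$ by $(a^+,\zeta-\bar\zeta+\zeta^{\rm c})$.
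\end{itemize}
The new remainder is $O(\sqrt\delta)$. The estimate jumps by $(G_i-G_{i-1})(\zeta-\bar\zeta)$ plus the rounding errors in the spaces $E_j\ominus E_{j-1}$, $j\ge1$. The $j$th rounding error vanishes unless a level-$j$ interval starts at $t_i$, since otherwise that lattice is unchanged and $G_{i-1}\bar\zeta\in E_{j-1}$. The fresh shifts make each jump conditionally centered. The squared jumps sum to at most
\begin{align}
C\delta^{-1}\delta^3+C\sum_jh_j^{-1}\delta^2h_j\le C\delta^2.\label{eq:qv}
\end{align}

\emph{Step 2: layout of the memory.} We retain only labels with $|a|\le\Lambda$. Since $d_x-k\ge m$, there is a smooth $m\times d_x$ matrix $\Theta(t)$ with orthonormal rows and $\Theta G=O$. We assign $a\in\mcal L_i$ to the district
\begin{align*}
\lfloor\Theta(t_i)a/(\Lambda^3\delta)\rfloor\in\mb Z^m.
\end{align*}
Both $\Theta(t_i)G_i$ and $\Theta(t_i)G_{i-1}$ are $O(\delta)$. An update with $|\zeta|\le1$ therefore changes $\Theta a$ by $O(\Lambda\delta)$, so each district coordinate changes by at most one. Moreover, $\Theta(t_i)$ maps a cell of $\mcal L_i$ to a set of diameter $O(\delta)$. Comparing volumes shows that a district has $\lesssim\delta^{m-k/2-\beta}$ labels.

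A box is a translate of $[-\ell,\ell]^k\times[-\Lambda/V,\Lambda/V]^{m-k}$, where $\ell=\Lambda^2\sqrt\delta$. Each box carries a label. If the memory lies in a box with center $o$, the active part of $z-o$ represents $\zeta$.

Tile $\mb R^m$ by slots that are ten times as wide as a box in every direction. Group them into bays of about $\Lambda^3$ slots per side. Represent each district by a rectangular array of bays with sides of order $\Lambda^{C_0}\delta V$, and arrange these arrays as $\mb Z^m$. This is possible because $\delta V\ge1$. A district then has at least
\begin{align*}
c\Lambda^{m(C_0-5)}\delta^{m-k/2}V^{2m-k}
\end{align*}
bays. Since $V^{2m-k}\ge\delta^{-\beta}$, a large $C_0$ makes this exceed the number of labels per district by any prescribed power of $\Lambda$. This provides all the free space used below.

At each time, the drift is specified on finitely many disjoint moving rectangles and vanishes elsewhere. Unless stated otherwise, it equals the velocity of the center $o$, plus the confining term $-\Lambda^2V^2(z-o)$ in the idle coordinates. That term is $\lesssim V$ on a box. While the memory stays inside a rectangle, the active part of $z-o$ follows $Y^{\rm a}$ exactly.

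Put $h_0=\delta^{K_0}$, where $K_0$ is a large constant. We describe the motion on the event
\begin{align}
|z_0|\le\Lambda,\qquad|Y_t-Y_s|\le\Lambda\sqrt{|t-s|+h_0}\quad\text{for all }s,t.\label{eq:mod}
\end{align}
Gaussian tail bounds on a grid of mesh $h_0$ show that (\ref{eq:mod}) fails with $\mb P_0$-probability smaller than any power of $\delta$. On (\ref{eq:mod}), integration by parts gives
\begin{align*}
\Big|\int_s^te^{-\Lambda^2V^2(t-s')}dY_{s'}\Big|\le C/V.
\end{align*}
Hence the idle part of $z-o$ remains $O(1/V)$.

On $[0,V^{-2}]$ we use $v=-\Lambda^2V^2z1_{\{|z|\le2\Lambda\}}$. This costs energy $\lesssim V^2$ and leaves the memory within $C/V$ of the origin. We place the layout so that the origin is the center of a bay in the district of $\mu_0$, and start with one box there, labeled $\mu_0$. The initial estimation error is $\lesssim1/V\le\delta$.

\emph{Step 3: routing.} Consider boxes centered in distinct slots of a rectangular array with sides $\lesssim\delta V$. We show that any permutation of the slots can be performed by translations, without collisions, in time $\delta/\Lambda^2$ at speed $\lesssim V$.

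Every permutation of a product of two finite sets is a composition of three permutations, which change only the first, the second, and the first coordinate, respectively \cite{ACG}. By induction, it suffices to treat permutations within parallel lines. On a line, we sort by the $O(\Lambda)$ binary digits of the destination, starting with the least significant one. For each digit, shift the boxes with digit one sideways within their slots, which uses $m\ge2$. Then slide both lanes at constant speeds, preserving the order within each lane, so that the zeros precede the ones. Finally, undo the sideways shift. This gives the stated speed.

Boxes can also be sent to neighboring districts. For each of the $3^m$ residue classes of districts modulo three, apply the procedure in the disjoint blocks of $3^m$ districts centered on that class. It sends the boxes that started in the central district to free slots of their target districts.

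\emph{Step 4: splitting.} Cut a box, in some active coordinates, into the cells of a freshly shifted lattice of mesh $r\le\ell$. At elapsed time $s\le s_1$, displace the piece with center $\bar\zeta$ by $f(s)\bar\zeta/r$, and widen it by $f(s)/2$ on both sides in these coordinates, where
\begin{align*}
f(s)=f_1\frac{\sqrt{s+h_0}-\sqrt{h_0}}{\sqrt{s_1+h_0}-\sqrt{h_0}},\qquad f_1\ge2\Lambda\sqrt{s_1},\qquad s_1\ge h_0.
\end{align*}
The pieces have disjoint interiors, and $f(s)/2\ge\Lambda(\sqrt{s+h_0}-\sqrt{h_0})$. By (\ref{eq:mod}), a memory that starts farther than $\Lambda\sqrt{h_0}$ from the cuts stays inside its piece. The energy is $\lesssim(\ell f_1/r)^2/s_1$.

To perform the update at $t_i$, we start with at most one box per label, each at the center of its own bay. We split all active coordinates with $r=\sqrt\delta$, $s_1=\delta/4$, and $f_1=20\ell-r$. The $O(\Lambda^{2k})$ pieces end one slot apart, inside the bay. Each piece determines $a^+$ and $\zeta^{\rm c}$. We replace it by a box labeled $a^+$, centered at the center of the piece minus $\zeta^{\rm c}$. A translation of duration $\delta/4$ then centers these boxes in distinct slots. This realizes the update exactly, with energy $\lesssim1$ apart from confinement. We discard boxes with $|a^+|>\Lambda$ and route the others to their new districts.

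\emph{Step 5: merging.} We now restore one box per label in $O(\Lambda)$ rounds. In each round, boxes with equal labels are paired, and each pair is routed to its own bay and merged. An unpaired box receives an empty partner.

If $k<m$, place the pair in slots adjacent in the last coordinate. On the convex hull of the two boxes, apply the confining drift toward the first center for a time $V^{-2}$. This brings the memory within $O(1/V)$ of that center in the idle coordinates and does not disturb $\zeta$.

If $k=m$, place the pair in slots adjacent in coordinate 1. Put $r=\delta^{3/2}$ and $s_1=r^2/\Lambda^4$, and perform four stages of duration $s_1$:
\begin{enumerate}
\item Split both boxes in coordinate 2, with a common fresh lattice of mesh $r$ and $f_1=3r$. Keep from each piece the strip of width $2r$ around its new center $4\bar\zeta$.
\item Shift the strips of the second box by $\pm2r$ in coordinate 2, with a fresh random sign.
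\item Slide these strips along coordinate 1 into the gaps between the strips of the first box.
\item On the slot of the first box, apply the drift $-(\log4/s_1)(z-o)_2$ in coordinate 2.
\end{enumerate}
The noise during these stages is $o(r)$ by (\ref{eq:mod}), so the memory stays in its strip until the last stage. At the end, $\zeta_2$ has changed by
\begin{align}
-\tfrac34(\zeta_2-\bar\zeta)\pm\tfrac r2\,1_{\{\text{second box}\}}+\int\phi\,dY_2,\label{eq:merge}
\end{align}
where $\phi$ is deterministic and monotone with values in $[1/4,1]$. The first two terms are conditionally centered and $O(r)$. The other coordinates of $\zeta$ are undisturbed. One round of merging costs energy $\lesssim\ell^2/s_1\lesssim\delta^{-2}$. All rounds on $[0,T]$ therefore cost $\lesssim\delta^{-3}\le V^2$.

After the last round, each box is routed to the center of its own bay. For small $\delta$, all these operations fit into $[t_i,t_{i+1})$. Adding their energies proves the first bound in (\ref{eq:goal}).

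\emph{Step 6: the error.} Let $g=a+G_i\zeta$, where $a$ and $\zeta$ are read from the rectangle containing $z$. During the split at $t_i$, we use the updated values. During the four stages in Step 5, we use $g=a$. During the initial contraction and outside the rectangles, we use $g=0$. The four stages and the initial contraction have total duration $\lesssim\delta^2$.

Stop the process when (\ref{eq:mod}) first fails, when a split starts within $\Lambda\sqrt{h_0}$ of a cut, or when an update gives $|a^+|>\Lambda$. Until then, $|\zeta|\le C\Lambda\sqrt\delta<\ell$. The memory stays in the interiors of the rectangles, where the drift is affine, and so it follows the motion described above.

Outside the exceptional periods, $a+G_i\zeta-X_t$ is the initial error plus a stopped martingale $\mathsf M$, in the filtration of $z_0$, $Y$, and the shifts and signs drawn so far. This martingale consists of $\int(G_i-\bar G)dY^{\rm a}$, the jumps in (\ref{eq:qv}), and $G_i$ times the deviations of (\ref{eq:merge}) from the increments of $Y_2$. Its quadratic variation is surely $\lesssim\delta^2$. The Burkholder-Davis-Gundy inequality gives $\|\sup|\mathsf M|\|_{L^p}\lesssim\delta$.

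The second reason for stopping has probability $\lesssim\delta^{-5/2}\sqrt{h_0}$, which is at most $\delta^p$ for large $K_0$. The third requires $\sup|X|>\Lambda/2$ or $\sup|\mathsf M|>1$, and has probability $\lesssim\delta^p$. Hence $\mb E_0\mathsf d^p\lesssim\delta^p$ on average over the shifts and signs. Fixing suitable values gives deterministic functions $v$ and $g$ that satisfy (\ref{eq:goal}).

Finally, let $d_x<2m$. Then $\beta<3d_*/2$, so $\theta>2/5$. Append zero coordinates to $X$ until its dimension is $2m$, and run the construction with $j_*=1$ and $n_1=2m-k$. This is allowed because Step 1 uses only $\operatorname{rank}G=k$ and the upper bounds $\dim\mcal V_j\le\rho_j$. Now $w=3/2$, which gives the exponent $2/5$.

\end{document}
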